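\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Xp}{\boldsymbol{X}}
\newcommand{\ind}{\mathbf{1}}

\title{Estimating the Entropy from Match-Lengths:\\
Exact Mixing Rates for Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard Lempel-Ziv (LZ) entropy estimators are reciprocals of averaged
match-lengths. They are known to be consistent under a Doeblin condition, which
requires all long words to be exponentially unlikely. We determine exactly which
rates of strong mixing can take its place.

{\em Methodology.} The standard estimators, and the universally consistent ones
of Gao, Kontoyiannis and Bienenstock, are treated together as power means of
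orders $1$ and $-1$. The main tool is a nonasymptotic bound on the probability
of a long match, valid for every stationary process.

{\em Theory.} Let $\alpha(t)$ be the strong mixing coefficients of a
finite-valued, stationary and ergodic process. The standard estimators converge
to the entropy rate almost surely if $\sum_t\alpha(t)/\log t<\infty$, and in
probability if $\sum_{t\le n}\alpha(t)=o(\log n)$. Both conditions are exact:
every rate that violates one of them admits a binary counterexample. The
corresponding thresholds are found for power means of every positive order and
for Grassberger's estimator. For sliding windows, convergence is uniform in the
number of matches.

{\em Examples.} For a binary renewal process with nonconstant interarrival time
$Y$, the standard estimators are strongly consistent if and only if
$E[Y^2/\log(1+Y)]<\infty$, and weakly consistent if and only if
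$E[Y\min(Y,n)]=o(\log n)$.
\end{abstract}

\noindent{\bf Keywords. } Entropy estimation, Lempel-Ziv coding, match-lengths,
strong mixing, renewal processes

\section{Introduction}

The entropy rate $H$ of a stationary and ergodic process can be read off from
the repetitions in a single realization: the longest string that starts at the
present time, and also at one of the previous $n$ times, has length about
$(\log n)/H$ \cite{WZ}\cite{OW}. Estimators that average such match-lengths go
back to Grassberger \cite{grass}, and their theory was developed in
\cite{shields}\cite{KS}\cite{kasw}\cite{quas}\cite{GKB}. Related results on
suffix trees and repetition times are in
\cite{szp}\cite{CCPP}\cite{debowski}, and a recent estimator built from LZ code
lengths is in \cite{wu}.

The difficulty with averaging is that a few very long matches may outweigh all
the others. Shields \cite{shields} proved that Grassberger's estimator is
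consistent for Markov chains but not for all ergodic processes. Kontoyiannis and
Suhov \cite{KS} obtained consistency under a Doeblin condition, and Quas
\cite{quas} extended this to infinite alphabets and random fields. Kontoyiannis,
Algoet, Suhov and Wyner \cite{kasw} treated the sliding-window estimator
$\hat H_{n,k}$ and the increasing-window estimator $\hat H_n$, again under a
Doeblin condition.

Our starting point is Theorem~2.1 of Gao, Kontoyiannis and Bienenstock
\cite{GKB}. It gives the consistency of $\hat H_{n,k}$ and $\hat H_n$ under the
Doeblin condition, for several ways of letting the window length $n$ and the
number of matches $k$ grow. It also shows that two modified estimators,
$\tilde H_{n,k}$ and $\tilde H_n$, need no such condition. This leaves open what
the standard estimators actually require. To our knowledge, the existing
consistency theorems for them all use assumptions that force word probabilities
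to decay exponentially and uniformly. That excludes, for example, a spike train
with independent, discretized lognormal interspike intervals.

Section~\ref{s:est} states our main result, Theorem~\ref{t:main}, and proves its
positive parts. Section~\ref{s:ren} gives necessary and sufficient conditions
for consistency on binary renewal processes, and uses them to show that the
mixing conditions of Theorem~\ref{t:main} cannot be relaxed.
Section~\ref{s:grass} carries the results over to Grassberger's estimator. The
main conclusions are these:
\begin{itemize}
\item A bound $\alpha(t)\le a(t)$ on the strong mixing coefficients, with $a$
nonincreasing, guarantees strong consistency of the standard estimators if and
only if $\sum_t a(t)/\log t<\infty$.
\item It guarantees weak consistency if and only if
$\sum_{t\le n}a(t)=o(\log n)$.
\item Without any mixing, the Doeblin condition may be allowed to fail on sets
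of pasts whose probabilities are summable in the lag.
\item No relation between $n$ and $k$ is needed, either for $\hat H_{n,k}$ or
for $\tilde H_{n,k}$.
\end{itemize}

\section{Match-Length Estimators and Their Properties}\label{s:est}

After fixing notation in Section~\ref{s:not}, we state the main theorem in
Section~\ref{s:main} and reduce its positive parts to integrability properties
of the match-lengths. Sections~\ref{s:tail} and~\ref{s:mom} establish these
properties under strong mixing.

\subsection{Entropy Rate and Dependence Coefficients}\label{s:not}

Let $\Xp=\{X_i;\,i\in\mathbb Z\}$ be stationary and ergodic, with finite
alphabet $A$ and entropy rate $H$. Logarithms are to base 2, and $\theta$ is the
shift. We write $X_i^j=(X_i,\ldots,X_j)$, and $W_i^m=X_i^{i+m-1}$ for the word
of length $m$ at position $i$. The probability of a word $w$ is $p(w)$.

We use two classical facts. The Shannon-McMillan-Breiman (SMB) theorem says that
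$-m^{-1}\log p(X_1^m)\to H$ almost surely (a.s.). The maximal ergodic inequality
says that, for any nonnegative stationary sequence $\{g_i\}$, the variable
$g^*=\sup_k k^{-1}\sum_{i=1}^kg_i$ satisfies
$\Pr\{g^*>\epsilon\}\le E(g_1)/\epsilon$. Moreover, $g^*\in L^q$ if
$g_1\in L^q$ and $q>1$.

For $t\ge1$ the {\em strong mixing coefficient} is
\[
\alpha(t)=\sup\big\{|\Pr(F\cap G)-\Pr(F)\Pr(G)|:\
F\in\sigma(X_{-\infty}^0),\ G\in\sigma(X_t^\infty)\big\}.
\]
It is nonincreasing in $t$. Strong mixing is the weakest of the usual mixing
conditions \cite{bradley}. For $0<\beta<1$ and $r\ge1$ we also put
\[
\delta_\beta(r)=\Pr\Big\{\max_{a\in A}\Pr(X_r=a\,|\,X_{-\infty}^0)>1-\beta\Big\}.
\]
For $s>0$, consider the conditions
\begin{align}
&\sum_{r\ge1}r^{s-1}\delta_\beta(r)<\infty\quad\mbox{for some }\beta\in(0,1),
\tag{D$_s$}\\
&\sum_{t\ge2}\frac{t^{s-1}\alpha(t)}{(\log t)^s}<\infty,\tag{S$_s$}\\
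&\Sigma_s(n):=\sum_{t=1}^nt^{s-1}\alpha(t)=o\big((\log n)^s\big).\tag{W$_s$}
\end{align}
By Kronecker's lemma, (S$_s$) implies (W$_s$).

The Doeblin condition (DC) of \cite{GKB} asks for $r$ and $\beta>0$ such that
$\Pr(X_r=a\,|\,X_{-\infty}^0)>\beta$ a.s., for all $a\in A$. When $|A|\ge2$ it
gives $\delta_\beta(r')=0$ for all $r'\ge r$, so it implies (D$_s$) for every
$s>0$. It also gives $p(w)\le(1-\beta)^{\lfloor m/r\rfloor}$ for all
$w\in A^m$.

\subsection{The Estimators and Their Consistency}\label{s:main}

As in \cite{GKB}, the match-length at position $i$ with window length $n$ is
\[
L_i^n=1+\max\{0\le\ell\le n:\ W_i^\ell=W_{i-d}^\ell\mbox{ for some }1\le d\le n\}.
\]
It is nondecreasing in $n$. Write $L^n=L_0^n$, and let
$R_m=\inf\{d\ge1:W_{-d}^m=W_0^m\}$ be the recurrence time. For $m\ge1$,
\begin{equation}\label{e:dual}
L^n>m\quad\Longleftrightarrow\quad m\le n\ \mbox{ and }\ R_m\le n.
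\end{equation}
The theorem of Wyner and Ziv \cite{WZ} and Ornstein and Weiss \cite{OW} states
that
\begin{equation}\label{e:OW}
(\log n)/L^n\to H\quad\mbox{a.s.}
\end{equation}
For $s\ne0$, $n\ge2$ and $k\ge1$, define the {\em estimators of order $s$},
\[
H^{(s)}_{n,k}=\Big[\frac1k\sum_{i=1}^k\Big(\frac{L_i^n}{\log n}\Big)^s\Big]^{-1/s},
\qquad
H^{(s)}_{n}=\Big[\frac1n\sum_{i=2}^n\Big(\frac{L_i^i}{\log i}\Big)^s\Big]^{-1/s}.
\]
Order $s=1$ gives $\hat H_{n,k}$ and $\hat H_n$ of \cite{kasw}, and order $s=-1$
gives $\tilde H_{n,k}$ and $\tilde H_n$ of \cite{GKB}. We call the estimators of
order $s$ {\em strongly consistent} if, as $n\to\infty$,
\[
\sup_{k\ge1}\big|H^{(s)}_{n,k}-H\big|\to0
\quad\mbox{and}\quad H^{(s)}_n\to H\qquad\mbox{a.s.}
\]
We call them {\em weakly consistent} if $H^{(s)}_n\to H$ and
$H^{(s)}_{n,k_n}\to H$ in probability, for every sequence $k_n\ge1$.

\begin{theorem}\label{t:main}{\sc [Exact Mixing Rates for LZ-type Estimators]}
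\begin{itemize}
\item[{\em (i)}] For a finite-valued, stationary and ergodic process, the
estimators of every order $s<0$ are strongly consistent. Those of order $s>0$
are strongly consistent if either {\em (S$_s$)} or {\em (D$_s$)} holds.
\item[{\em (ii)}] For such a process, the estimators of order $s>0$ are weakly
consistent if {\em (W$_s$)} holds.
\item[{\em (iii)}] Let $s>0$ and $a(1)\ge a(2)\ge\cdots>0$. There is a
stationary and ergodic binary renewal process, with $H>0$ and
$\alpha(t)\le a(t)$ for all $t\ge1$, that has the following properties. If
{\em (S$_s$)} fails with $a$ in place of $\alpha$, then
\[
\liminf_nH^{(s)}_n=\liminf_nH^{(s)}_{n,n}=0\quad\mbox{a.s.}
\]
If {\em (W$_s$)} fails with $a$ in place of $\alpha$, then neither $H^{(s)}_n$
nor $H^{(s)}_{n,n}$ converges to $H$ in probability.
\end{itemize}
\end{theorem}

With $s=\pm1$, part~(i) contains both consistency statements of
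\cite[Theorem~2.1]{GKB}, in all the regimes of $n$ and $k$ listed there. To see
where the thresholds lie, take $s=1$ and the class of processes with
\[
\alpha(t)=O\big(t^{-1}(\log\log t)^{-\eta}\big).
\]
The standard estimators are strongly consistent throughout this class if and
only if $\eta>1$. They are weakly consistent throughout it if and only if
$\eta>0$.

\medskip\noindent{\bf Proof. }
{\sc Parts} (i) {\sc and} (ii). We follow the plan of \cite{kasw}, which reduces
consistency to integrability. Put
\[
f_n=(L^n/\log n)^s,\qquad n\ge2.
\]
In the notation of Lemma~\ref{l:avg} below, the two estimators are
$(\bar f_{n,k})^{-1/s}$ and $(\bar f_n)^{-1/s}$. If $s>0$ and $H=0$, then
$\min(f_n,B)\to B$ a.s.\ for every constant $B$. Applying Lemma~\ref{l:avg}(a)
to these functions and letting $B\to\infty$ gives strong consistency.

In all other cases (\ref{e:OW}) gives $f_n\to H^{-s}<\infty$ a.s., and
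$x\mapsto x^{-1/s}$ is continuous at $H^{-s}$. By Lemma~\ref{l:avg}, part~(ii)
follows if $\{f_n\}$ is uniformly integrable, and part~(i) follows if
\begin{equation}\label{e:dom}
E\Big\{\sup_{n\ge2}f_n\Big\}<\infty.
\end{equation}
Lemma~\ref{l:easy} proves (\ref{e:dom}) for $s<0$ and under (D$_s$). Each $f_n$
is bounded, so Lemma~\ref{l:key}(a) gives uniform integrability under (W$_s$).

Finally, let $n_j=2^{4^j}$. Since $L^n$ is nondecreasing,
$f_n\le4^sf_{n_j}$ for $n_{j-1}<n\le n_j$. Hence, for any constant $B$ and any
$J\ge0$,
\begin{equation}\label{e:interp}
\sup_{n>n_J}(f_n-4^sB)^+\le4^s\sum_{j>J}(f_{n_j}-B)^+.
\end{equation}
Therefore Lemma~\ref{l:key}(b) gives (\ref{e:dom}) under (S$_s$).

\medskip\noindent{\sc Part} (iii) is proved in Section~\ref{s:cut}.
\hfill$\Box$

\medskip
The first lemma is a uniform form of Maker's ergodic theorem \cite{maker}.

\begin{lemma}\label{l:avg}
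Let $g_n\ge0$, $n\ge2$, be functions of $\Xp$ that converge a.s.\ to a constant
$c<\infty$. Put $\bar g_{n,k}=k^{-1}\sum_{i=1}^kg_n\circ\theta^i$ and
$\bar g_n=n^{-1}\sum_{i=2}^ng_i\circ\theta^i$.
\begin{itemize}
\item[{\em (a)}] If $E\sup_ng_n<\infty$, then $\sup_k|\bar g_{n,k}-c|\to0$ and
$\bar g_n\to c$ a.s.
\item[{\em (b)}] If $\{g_n\}$ is uniformly integrable, then
$\sup_kE|\bar g_{n,k}-c|\to0$ and $E|\bar g_n-c|\to0$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof. }
(a) Let $G_N=\sup_{n\ge N}|g_n-c|$. Dominated convergence gives $E(G_N)\to0$.
The variables $\Delta_N=\sup_{n\ge N}\sup_k|\bar g_{n,k}-c|$ decrease with $N$,
and the maximal inequality gives
$\Pr\{\Delta_N>\epsilon\}\le E(G_N)/\epsilon$. Thus $\Delta_N\to0$ a.s. Also,
by the ergodic theorem, $\limsup_n|\bar g_n-c|\le E(G_N)$ a.s.\ for each $N$.

(b) Here $E|g_n-c|\to0$. Both claims follow from stationarity and the triangle
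inequality.\hfill$\Box$

\medskip
For $d\ge1$, let $z^{(d)}=(z^{(d)}_0,z^{(d)}_1,\ldots)$ be the infinite periodic
repetition of $X_{-d}^{-1}$. It is a function of $X_{-\infty}^{-1}$, and
\begin{equation}\label{e:per}
W_0^\ell=W_{-d}^\ell\quad\Longleftrightarrow\quad
W_0^\ell\mbox{ is a prefix of }z^{(d)}.
\end{equation}

\begin{lemma}\label{l:easy}
Property {\em (\ref{e:dom})} holds if $s<0$, or if $s>0$ and {\em (D$_s$)}
holds.
\end{lemma}

\noindent{\bf Proof. }
For $s<0$ we use the argument of \cite{GKB}. Suppose $(\log n)/L^n>x\ge1$. Then
$m=L^n$ is at most $n$, and (\ref{e:dual}) gives $R_m>n>2^{mx}$. Kac's theorem,
$E(R_m\,|\,W_0^m=w)=1/p(w)$, implies $E(R_m)\le|A|^m$. So, when $2^x\ge2|A|$,
\[
\Pr\Big\{\sup_n\frac{\log n}{L^n}>x\Big\}
\le\sum_{m\ge1}(|A|2^{-x})^m\le2|A|2^{-x}.
\]
Hence this supremum has moments of all orders.

Now assume (D$_s$). We combine the union bound used under (DC) in \cite{kasw}
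with the maximal inequality. Fix $r\ge1$ and let
$\mathcal F_i=\sigma(X_{-\infty}^{ir-1})$. For $i\ge1$, let $b_i$ be the
indicator of the event
$\max_a\Pr(X_{ir-1}=a\,|\,\mathcal F_{i-1})>1-\beta$. The sequence $\{b_i\}$ is
stationary with mean $\delta_\beta(r)$. So the event $G_r$ that
$b_1+\cdots+b_M\le M/2$ for all $M$ has probability at least
$1-2\delta_\beta(r)$. In the product
\[
\prod_{i=1}^M(1-\beta)^{b_i-1}\,\ind\{X_{ir-1}=z^{(d)}_{ir-1}\},
\]
the $i$th factor is $\mathcal F_i$-measurable and has conditional mean at most 1
given $\mathcal F_{i-1}$. The product therefore has mean at most 1. By
(\ref{e:per}), it is at least $(1-\beta)^{-M/2}$ on
$G_r\cap\{W_0^{Mr}=W_{-d}^{Mr}\}$. Summing over $d\le n$,
\[
\Pr(G_r\cap\{L^n>Mr\})\le n(1-\beta)^{M/2}.
\]
Take $M=M_n=\lceil K\log n\rceil$, with $K=K(s,\beta)$ so large that the right
side is at most $n^{-s-2}$. Since $L^n>M_nr$ requires $n\ge r$,
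\[
\Pr\Big\{\sup_{n\ge2}L^n/M_n>r\Big\}\le2\delta_\beta(r)+\sum_{n\ge r}n^{-s-2}.
\]
Multiplying by $r^{s-1}$ and summing over $r$ proves (\ref{e:dom}).
\hfill$\Box$

\medskip
The main step is the next lemma, whose proof takes up the rest of this section.

\begin{lemma}\label{l:key}
Let $s>0$ and $H>0$. There is a constant $B=B(s,H)>H^{-s}$ such that:
\begin{itemize}
\item[{\em (a)}] under {\em (W$_s$)}, $E(f_n-B)^+\to0$;
\item[{\em (b)}] under {\em (S$_s$)}, $\sum_jE(f_{n_j}-B)^+<\infty$, where
$n_j=2^{4^j}$.
\end{itemize}
\end{lemma}

\subsection{Long Matches under Strong Mixing}\label{s:tail}

For real $N\ge1$, let
\[
Q_m(N)=\max\big\{\Pr\{W_0^m\in S\}:\ S\subset A^m,\ |S|\le N\big\}.
\]
This is nonincreasing in $m$ and nondecreasing in $N$. Given $N$, call a word
$w$ {\em light} if $p(w)\le1/N$, and {\em heavy} otherwise. There are fewer than
$N$ heavy words of each length, so
\begin{equation}\label{e:heavy}
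\Pr\{W_0^m\mbox{ is heavy}\}\le Q_m(N).
\end{equation}
The following bound does not use ergodicity.

\begin{proposition}\label{p:tail}
For all integers $m\ge1$ and $n\ge5m$, and all $N\ge1$,
\[
\Pr\{L^n>5m\}\le2Q_m(N)+\frac{7n}{N}
+56\sum_{j\ge0:\ 2^jm\le n}\alpha(2^jm).
\]
\end{proposition}

A union bound over distances would cost one mixing coefficient per distance,
which is far too much. We pay only one for each dyadic range of distances. This
is done by comparing all the words in a block of the past with all the words in
a block of the future, as in the next lemma. Its proof uses Broder's min-wise
hashing identity \cite{broder}. A bound of the same kind also follows from the
covariance inequality for Hilbert space valued variables of Dehling and Philipp
\cite{DP}.

\begin{lemma}\label{l:match}
Let $\ell,g\ge1$, and let $I,J$ be finite nonempty sets of integers with
$\min I-\max J\ge\ell+g$. Let $\nu_I(w)$ be the number of $i\in I$ with
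$W_i^\ell=w$, and define $\nu_J(w)$ likewise. Then
\[
M:=\sum_{{\rm light}\ w\in A^\ell}\min\{\nu_I(w),\nu_J(w)\}
\quad\mbox{satisfies}\quad
E(M)\le(|I|+|J|)\Big(\frac{|I|}{N}+4\alpha(g)\Big).
\]
\end{lemma}

\noindent{\bf Proof. }
Let $U=\{(w,r):w\mbox{ light},\ 1\le r\le\nu_J(w)\}$, and define $V$ in the same
way from $I$. These are random subsets of a fixed finite set $\Omega$, with
$|U\cap V|=M$ and $|U\cup V|\le|I|+|J|$. Given a linear order on $\Omega$, let
$u$ and $v$ be the least elements of $U$ and $V$. Put $u=*$ if $U$ is empty and
$v={**}$ if $V$ is empty, where $*$ and $**$ are two distinct new symbols.

First fix the order. For every set $\Gamma\subset\Omega\cup\{*,**\}$, the events
$\{u\in\Gamma\}$ and $\{v\in\Gamma\}$ depend on blocks of coordinates at least
$g$ apart. Hence
\[
\Pr\{u\in\Gamma,\,v\in\Gamma\}-\Pr\{u\in\Gamma\}\Pr\{v\in\Gamma\}\le\alpha(g).
\]
A uniformly random $\Gamma$ contains both $y$ and $y'$ with probability
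$\frac14+\frac14\ind\{y=y'\}$. Averaging over $\Gamma$ gives
\[
\Pr\{u=v\}\le\sum_{y\in\Omega}\Pr\{u=y\}\Pr\{v=y\}+4\alpha(g)
\le\frac{|I|}{N}+4\alpha(g).
\]
The last step holds because $v=(w,r)$ requires $w$ to be light and to occur at
some position of $I$.

Now choose the order uniformly at random, independently of $\Xp$. We have $u=v$
whenever the least element of $U\cup V$ lies in $U\cap V$. Thus
$\Pr(u=v\,|\,\Xp)\ge M/(|I|+|J|)$, and taking expectations finishes the proof.
\hfill$\Box$

\medskip\noindent{\bf Proof of Proposition~\ref{p:tail}. }
By (\ref{e:dual}), we must bound $\Pr\{R_{5m}\le n\}$. All intervals below are
intervals of integers.

{\em Short distances.} Suppose $R_{5m}=d\le15m$, so that $X_i=X_{i-d}$ for
$0\le i<5m$. Let $d'$ be the least multiple of $d$ with $d'\ge3m$. Then
$d'-d<3m$. Also $d'\le15m$, since $d'=d$ if $d\ge3m$ and $d'<6m$ otherwise. For
$3m\le i<5m$, the points $i,i-d,\ldots,i-d'+d$ all lie in $[0,5m)$, so
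$X_i=X_{i-d'}$. Consequently,
\[
W_i^m=W_{i-d'}^m\quad\mbox{and}\quad i-d'\in J:=[-12m,m),
\qquad\mbox{for all }i\in I:=[3m,4m).
\]
In particular, $\nu_J(w)\ge\nu_I(w)$ for all $w\in A^m$. With $M$ as in
Lemma~\ref{l:match} for $\ell=g=m$, we have shown that
\[
m\,\ind\{R_{5m}\le15m\}\le M+\#\{i\in I:W_i^m\mbox{ is heavy}\}.
\]
Taking expectations and using (\ref{e:heavy}),
\begin{equation}\label{e:near}
\Pr\{R_{5m}\le15m\}\le Q_m(N)+14m/N+56\alpha(m).
\end{equation}

{\em Long distances.} Let $D\ge5m$, $I=[0,D)$ and $J=[-6D,-2D)$. Consider those
$i\in I$ for which $W_i^{5m}$ is light and $3D<R_{5m}\circ\theta^i\le6D$. Their
words are distinct, because a repetition within $I$ would give a recurrence time
less than $D$. Each of these words also occurs at a position of $J$. So the
number of such $i$ is at most the variable $M$ of Lemma~\ref{l:match} for
$\ell=5m$ and $g=D$. By stationarity,
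\begin{equation}\label{e:far}
\Pr\{3D<R_{5m}\le6D,\ W_0^{5m}\mbox{ is light}\}\le5D/N+20\alpha(D).
\end{equation}

Sum (\ref{e:far}) over the values $D=5\cdot2^jm$, $j\ge0$, with $3D<n$. The
intervals $(3D,6D]$ cover $(15m,n]$, and these values of $D$ add up to at most
$2n/3$. Also $\alpha(D)\le\alpha(2^{j+1}m)$ and $2^{j+1}m\le n$. Now add
(\ref{e:near}) and the bound
$\Pr\{W_0^{5m}\mbox{ is heavy}\}\le Q_{5m}(N)\le Q_m(N)$. Since
$14m+10n/3\le7n$, the result follows.\hfill$\Box$

\subsection{Moments of the Match-Lengths}\label{s:mom}

It remains to control $Q_m(N)$. We have no rate of convergence in the SMB
theorem at our disposal. Part~(c) below gets the summability we need from the
almost sure convergence itself, through a converse Borel-Cantelli argument on
geometrically growing blocks. This is the device familiar from necessary
conditions for the strong law of large numbers.

\begin{lemma}\label{l:Q}
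Let $0<h<H$.
\begin{itemize}
\item[{\em (a)}] $Q_{4m}(N)\le Q_m(N)^2+\alpha(m)$ for all $m,N\ge1$.
\item[{\em (b)}] $Q_m(2^{hm})\to0$ as $m\to\infty$.
\item[{\em (c)}] If $\sum_t\alpha(t)/t<\infty$, and $m_j=K4^j$ for an integer
$K\ge1$, then $\sum_jQ_{m_j}(2^{hm_j})<\infty$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof. }
(a) Let $S\subset A^{4m}$ with $|S|\le N$. The prefixes of length $m$ of its
elements form a set $S'$, and the suffixes of length $m$ form a set $S''$. Both
have size at most $N$, and
\[
\Pr\{W_0^{4m}\in S\}\le\Pr\{W_0^m\in S',\ W_{3m}^m\in S''\}
\le Q_m(N)^2+\alpha(m).
\]

(b) Put $\epsilon=(H-h)/4$. Then
$Q_m(2^{hm})\le\Pr\{p(W_0^m)>2^{-m(H-\epsilon)}\}+2^{-3\epsilon m}$, which tends
to zero by the SMB theorem.

(c) Let $S_j$ attain $Q_{m_j}(2^{hm_j})$, and define the events
\begin{align*}
E_j&=\{X_{m_j+1}^{2m_j}\in S_j\},\\
F_j&=\{p(X_1^{m_j})\ge2^{-m_j(H+\epsilon)},\
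p(X_1^{2m_j})\le2^{-2m_j(H-\epsilon)}\}.
\end{align*}
Counting the possible first and second halves of $X_1^{2m_j}$ gives
\[
\Pr(E_j\cap F_j)\le2^{m_j(H+\epsilon)}\,2^{hm_j}\,2^{-2m_j(H-\epsilon)}
=2^{-\epsilon m_j}.
\]
By the SMB theorem, a.s.\ $F_j$ occurs for all large $j$. So the Borel-Cantelli
lemma shows that a.s.\ only finitely many $E_j$ occur. Since $\alpha$ is
nonincreasing, we also have $\sum_j\alpha(m_j)<\infty$. Choose $J$ with
$\Pr(\bigcap_{j\ge J}E_j^c)\ge1/2$ and $\sum_{j\ge J}\alpha(m_j)\le1/4$.

The event $E_j$ depends on coordinates up to $2m_j$, and the later events depend
on coordinates beyond $4m_j$. Splitting off one event at a time, we get for
every $J'\ge J$,
\[
\frac12\le\Pr\Big(\bigcap_{j=J}^{J'}E_j^c\Big)
\le\prod_{j=J}^{J'}(1-\Pr(E_j))+\sum_{j=J}^{J'}\alpha(m_j)
\le\exp\Big(-\sum_{j=J}^{J'}\Pr(E_j)\Big)+\frac14.
\]
Thus $\sum_j\Pr(E_j)<\infty$, which is the claim.\hfill$\Box$

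\medskip\noindent{\bf Proof of Lemma~\ref{l:key}. }
Fix an integer $K>(s+2)/H$, and put $h=(s+2)/K<H$ and $B=(5K+5)^s$. Below, $C$
denotes constants that depend only on $s$ and $K$. Given $n\ge2$, let
\[
m=\lceil K\log n\rceil\le(K+1)\log n,\qquad N=n^{s+2}\le2^{hm}.
\]
By Lemma~\ref{l:Q}(b), we may assume $n$ is so large that $Q_m(N)\le4^{-s}/2$.

Write $\ell_i=4^im$ and $\mathcal I=\{i\ge0:5\ell_i\le n\}$. If $L^n\le5m$ then
$f_n\le B$. Otherwise $5\ell_i<L^n\le20\ell_i$ for some $i\in\mathcal I$, since
$L^n\le n+1$. Proposition~\ref{p:tail} therefore gives
\begin{equation}\label{e:three}
(\log n)^sE(f_n-B)^+\le C\sum_{i\in\mathcal I}\ell_i^s
\Big[Q_{\ell_i}(N)+n^{-s-1}+\sum_{j\ge0:\,2^j\ell_i\le n}\alpha(2^j\ell_i)\Big].
\end{equation}
The middle term contributes at most $C$. For the last term we collect equal
values $2^j\ell_i=2^rm$, and use the bound
$t^s\alpha(t)\le C\sum_{t/2<u\le t}u^{s-1}\alpha(u)$. This gives
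\begin{equation}\label{e:alphasum}
\sum_{i\in\mathcal I}\ell_i^s\sum_{j\ge0:\,2^j\ell_i\le n}\alpha(2^j\ell_i)
\le C\sum_{r\ge0:\,2^rm\le n}(2^rm)^s\alpha(2^rm)\le C\,\Sigma_s(n).
\end{equation}
For the first term put $q_i=\ell_i^sQ_{\ell_i}(N)$. As
$Q_{\ell_i}(N)\le4^{-s}/2$, Lemma~\ref{l:Q}(a) yields
\[
q_{i+1}\le\tfrac12q_i+4^s\ell_i^s\alpha(\ell_i).
\]
Summing, and using the terms $j=0$ of (\ref{e:alphasum}), we obtain
$\sum_{i\in\mathcal I}q_i\le2q_0+C\Sigma_s(n)$. Substituting in
(\ref{e:three}), for all large $n$,
\begin{equation}\label{e:final}
E(f_n-B)^+\le C\Big[Q_m(2^{hm})+\frac{1+\Sigma_s(n)}{(\log n)^s}\Big].
\end{equation}
Part~(a) now follows from Lemma~\ref{l:Q}(b).

For part~(b) take $n=n_j$, so that $m=K4^j$. Condition (S$_s$) implies
$\sum_t\alpha(t)/t<\infty$, so the first term of (\ref{e:final}) is summable in
$j$ by Lemma~\ref{l:Q}(c). The second is summable because
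\[
\sum_{j\ge0}\frac{\Sigma_s(n_j)}{4^{js}}
=\sum_{t\ge1}t^{s-1}\alpha(t)\sum_{j\ge0:\,4^j\ge\log t}4^{-js}
\le C\alpha(1)+C\sum_{t\ge2}\frac{t^{s-1}\alpha(t)}{(\log t)^s}<\infty.
\]
This proves the lemma, and with it parts (i) and (ii) of
Theorem~\ref{t:main}.\hfill$\Box$

\section{Results on Renewal Processes}\label{s:ren}

Binary renewal processes serve in \cite{GKB} as models of spike trains. Their
long runs of zeros are known to produce suffix trees of unusually large height
\cite{CCPP}. Section~\ref{s:iff} determines when these runs destroy consistency,
and Section~\ref{s:cut} deduces Theorem~\ref{t:main}(iii).

\subsection{Necessary and Sufficient Conditions}\label{s:iff}

Let $\Xp$ be a stationary binary renewal process whose interarrival time $Y$ has
mean $\mu<\infty$ and is not constant. It is ergodic, with $H=H(Y)/\mu>0$. Let
$0\le\sigma_0<\sigma_1<\cdots$ be the positions of the ones in $[0,\infty)$. The
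gaps $Y_j=\sigma_j-\sigma_{j-1}$, $j\ge1$, are independent copies of $Y$, and
they are independent of $X_{-\infty}^{-1}$. Moreover
$\Pr\{\sigma_0=t\}=\Pr\{Y>t\}/\mu$. So for every nondecreasing $g\ge0$,
\begin{equation}\label{e:size}
E[g(\sigma_0)]\le E[Yg(Y)]/\mu.
\end{equation}
A run of $m$ zeros has probability at least $\Pr\{Y>m\}/\mu$. Hence (DC) can
hold only if $Y$ has an exponential moment.

\begin{theorem}\label{t:ren}{\sc [Consistency for Renewal Data]} Let $s>0$.
\begin{itemize}
\item[{\em (i)}] If $E[Y^{s+1}/(\log(1+Y))^s]<\infty$, the estimators of order
$s$ are strongly consistent. Otherwise
$\liminf_nH_n^{(s)}=\liminf_nH_{n,n}^{(s)}=0$ a.s.
\item[{\em (ii)}] If $E[Y\min(Y,n)^s]=o((\log n)^s)$, they are weakly
consistent. Otherwise neither $H_n^{(s)}$ nor $H_{n,n}^{(s)}$ converges to $H$
in probability.
\end{itemize}
\end{theorem}

\noindent{\bf Proof. }
{\sc Sufficiency.} Either condition implies $E(Y^q)<\infty$ for all $0<q<s+1$.
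Taking $q>\max(1,s)$, the maximal inequality shows that
$Y^*=\sup_M(Y_1+\cdots+Y_M)/M$ has a finite $s$th moment.

Let $\gamma=\max_j\Pr\{Y=j\}<1$. Put $M_n=\lceil K\log n\rceil$, with $K$ so
large that $n\gamma^{M_n}\le n^{-s-2}$, and let
$E_n=\{L^n>\sigma_{M_n}+1\}$. By (\ref{e:per}), on $E_n$ the gaps
$Y_1,\ldots,Y_{M_n}$ agree with the first $M_n$ gaps of one of
$z^{(1)},\ldots,z^{(n)}$. These sequences are independent of the $Y_j$, so
$\Pr(E_n)\le n^{-s-2}$. Outside $E_n$ we have
$L^n\le1+\min(\sigma_0,n)+M_nY^*$. Thus, for all $n\ge2$,
\[
\frac{L^n}{\log n}\le\frac{\min(\sigma_0,n)}{\log n}+\Xi,\qquad
\Xi=1+(K+1)Y^*+\sup_{r\ge2}\,(r+1)\ind_{E_r},
\]
and $E(\Xi^s)<\infty$.

In case (i), apply (\ref{e:size}) to $g(t)=\sup_{n\ge2}(\min(t,n)/\log n)^s$.
For $t\ge1$ this is at most a constant times $(t/\log(1+t))^s$, so
(\ref{e:dom}) holds. In case (ii), (\ref{e:size}) gives
$E[(\min(\sigma_0,n)/\log n)^s]\to0$, so $\{f_n\}$ is uniformly integrable. In
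both cases Lemma~\ref{l:avg} applies.

\medskip\noindent{\sc Necessity.}
Fix one of the two estimators $H^{(s)}_n$, $H^{(s)}_{n,n}$, and call it $H'_n$.
Let $g_i$ be its $i$th summand, namely $(L_i^i/\log i)^s$ or
$(L_i^n/\log n)^s$. Put $b=1+1/H$. Applying Lemma~\ref{l:avg}(a) to
$\min(f_n,b^s)$ gives
\begin{equation}\label{e:excess}
(H'_n)^{-s}=H^{-s}+e_n+o(1)\quad\mbox{a.s.},\qquad
e_n=\frac1n\sum_i(g_i-b^s)^+.
\end{equation}

We bound $e_n$ from below using runs of zeros. Let $N=\lfloor n/(3\mu)\rfloor$.
By the law of large numbers, a.s.\ $n/4\le\sigma_N<\sigma_{2N}\le n$ for all
large $n$. For such $n$ and $N<j\le2N$, put
$Z_j=\min(Y_j,\lfloor n/4\rfloor)$. If $1\le u\le Z_j-2$ and $i=\sigma_j-u$,
then $X_{i-1}^{i+u-1}$ consists of zeros. So $W_i^u=W_{i-1}^u$, and as the
window has length between $u$ and $n$,
\begin{equation}\label{e:run}
g_i\ge(u/\log n)^s.
\end{equation}
If $Z_j\ge8b\log n$, at least $Z_j/4$ of these $u$ satisfy $u\ge Z_j/2$. For
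each of them, $g_i-b^s\ge(1-4^{-s})(Z_j/(2\log n))^s$. Hence there is $c_s>0$
such that a.s., for all large $n$,
\begin{equation}\label{e:lower}
e_n\ge c_s\sum_{j=N+1}^{2N}\xi_{n,j},\qquad
\xi_{n,j}=\frac{\min(Y_j,\lfloor n/4\rfloor)^{s+1}}{n(\log n)^s}\,
\ind\{Y_j\ge8b\log n\}.
\end{equation}

Suppose the expectation in (i) is infinite, and let $M\ge1$. By the second
Borel-Cantelli lemma, a.s.\ $Y_j^{s+1}>Mj(\log(1+Y_j))^s$ for infinitely many
$j$. For these $j$ we have $Y_j>j^{1/(s+1)}$, and hence
$Y_j^{s+1}>M(s+1)^{-s}j(\log j)^s$. Take $n=\lceil2\mu j\rceil$. If $j$ is
large, then $N<j\le2N$ and $\xi_{n,j}\ge c'M$, where $c'>0$ depends only on $s$
and $\mu$. Since $M$ is arbitrary, $\limsup_ne_n=\infty$ a.s. By
(\ref{e:excess}), $\liminf_nH'_n=0$.

For (ii), suppose that $H'_n\to H$ in probability. Then the sum in
(\ref{e:lower}) tends to zero in probability. Its terms are independent and
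identically distributed, so $[E\exp(-\xi_{n,1})]^N\to1$. This implies
$nE\min(\xi_{n,1},1)\to0$. With $x_n=(n(\log n)^s)^{1/(s+1)}$, which is below
$\lfloor n/4\rfloor$ for large $n$, the last statement reads
\[
E\big[\min(Y,x_n)^{s+1};\,Y\ge8b\log n\big]=o((\log n)^s).
\]
Also $E[Y^{s+1};\,Y<8b\log n]=o((\log n)^s)$, by dominated convergence and
$\mu<\infty$. So the nondecreasing function $V(x)=E[\min(Y,x)^{s+1}]$ satisfies
$V(x_n)=o((\log n)^s)$. Taking $n=\lceil x^{s+1}\rceil$ gives
$V(x)=o((\log x)^s)$. Finally,
\[
Y\min(Y,n)^s\le2^s\sum_{i\ge0}2^{-is}\min(Y,2^in)^{s+1},
\]
as is seen by keeping only the least $i$ with $Y\le2^in$. Therefore
\[
E[Y\min(Y,n)^s]\le2^s\sum_{i\ge0}2^{-is}V(2^in)=o((\log n)^s),
\]
which is the condition in (ii).\hfill$\Box$

\subsection{Renewal Processes with a Prescribed Mixing Rate}\label{s:cut}

We use a discrete version of Mandelbrot's random cutouts \cite{mandel}, for
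which the mixing coefficients are easy to bound.

\medskip\noindent{\bf Proof of Theorem~\ref{t:main}(iii). }
We may assume $a(t)\to0$. Otherwise replace $a(t)$ by the smaller sequence
$(\inf a)/\log(t+1)$, which violates both (S$_s$) and (W$_s$). Put
$c=\min\{1/2,1/a(1)\}$, and let $T$ have distribution
\[
\Pr\{T=j\}=c\,\frac{a(j-1)-a(j)}{j},\qquad j\ge2,
\]
with the remaining mass, which is at least $1/2$, at zero. Then
\begin{equation}\label{e:T}
E[T;\,T>t]=c\,a(t),\qquad t\ge1.
\end{equation}
In particular, $T$ is unbounded and has finite mean. Let $T_u$,
$u\in\mathbb Z$, be independent copies of $T$. Set $X_i=0$ if $i$ lies in one of
the intervals $[u,u+T_u)$, and $X_i=1$ otherwise. This process is stationary and
ergodic, and $\Pr\{X_0=1\}=\prod_{v\ge0}\Pr\{T\le v\}>0$.

Define $X'_i$, $i\ge1$, in the same way, but using only the intervals with
$u\ge1$. The sequence $\{X'_i\}$ is independent of $X_{-\infty}^0$, and on
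$\{X_0=1\}$ it coincides with $X_1^\infty$. Hence $\Xp$ is a renewal process,
with interarrival time distributed as $Y=\min\{i\ge1:X'_i=1\}$. By Kac's theorem
$E(Y)=1/\Pr\{X_0=1\}<\infty$. Also $Y>T_1$, so $Y$ is not constant and $H>0$.

We have $X_i=X'_i$ for all $i\ge t$, unless $T_u>t-u$ for some $u\le0$. By
(\ref{e:T}), this exception has probability at most
$\sum_{v\ge t}\Pr\{T>v\}=E(T-t)^+\le a(t)/2$. So the law of
$(X_{-\infty}^0,X_t^\infty)$ is within total variation distance $a(t)$ of the
product of its marginals. In particular, $\alpha(t)\le a(t)$.

Finally, (\ref{e:T}) and $Y>T_1$ give, with $C$ depending only on $s$,
\begin{align*}
c\sum_{t\ge2}\frac{t^{s-1}a(t)}{(\log t)^s}
&=E\Big[T\sum_{2\le t<T}\frac{t^{s-1}}{(\log t)^s}\Big]
\le C\,E\Big[\frac{Y^{s+1}}{(\log(1+Y))^s}\Big],\\
c\sum_{t=1}^nt^{s-1}a(t)
&=E\Big[T\sum_{1\le t\le n,\ t<T}t^{s-1}\Big]\le C\,E[Y\min(Y,n)^s].
\end{align*}
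Both assertions now follow from Theorem~\ref{t:ren}.\hfill$\Box$

\medskip
The total variation distance bounded in this proof is the coefficient of
absolute regularity. So the thresholds stay the same if strong mixing is
replaced by the more restrictive notion of absolute regularity.

\section{Extension to Grassberger's Estimator}\label{s:grass}

For $1\le i\le n$, let $\Lambda_i^n$ be the length of the shortest prefix of
$X_i^\infty$ that is not a prefix of any other $X_j^\infty$ with $1\le j\le n$.
Grassberger's estimator \cite{grass} is
\[
\hat G_n=\frac{n\log n}{\sum_{i=1}^n\Lambda_i^n}.
\]
Here matches may lie on either side of $i$, and their length is not capped. We
use the following theorem of Shields \cite{shields}. If $\Xp$ is finite-valued,
stationary and ergodic with $H>0$, then for each $\epsilon>0$, a.s.\ for all
large $n$, all but $\epsilon n$ of the ratios $\Lambda_i^n/\log n$ are within
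$\epsilon$ of $1/H$.

\begin{corollary}
Let $H>0$. Then $\hat G_n\to H$ a.s.\ under {\em (S$_1$)}, and in probability
under {\em (W$_1$)}. The conclusions of Theorem~{\em \ref{t:main}(iii)} for
$s=1$ also hold for $\hat G_n$.
\end{corollary}

\noindent{\bf Proof. }
Shields' theorem gives, for every constant $b>1/H$,
\begin{equation}\label{e:G}
\frac1{\hat G_n}=\frac1H
+\frac1n\sum_{i=1}^n\Big(\frac{\Lambda_i^n}{\log n}-b\Big)^++o(1)
\quad\mbox{a.s.}
\end{equation}
This is (\ref{e:excess}) with $g_i=\Lambda_i^n/\log n$, and (\ref{e:run}) holds
for these $g_i$ as well. The necessity proof of Theorem~\ref{t:ren} uses nothing
else about the estimator, so the last assertion follows.

Now assume (W$_1$), which is implied by (S$_1$). By Lemma~\ref{l:key},
$E(L^N)=O(\log N)$. Let $N\ge4$ be a power of 2, and suppose that
$\Lambda_i^n>n+1$ for some $n\in[N/2,N]$ and $i\le n$. Then
$W_j^{n+1}=W_{j'}^{n+1}$ for some $1\le j<j'\le N$. If $u$ is the least multiple
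of $N/4$ with $u\ge j'$, it follows that $L_u^N>N/4$. There are four possible
values of $u$, so this event has probability at most $16E(L^N)/N$. These bounds
are summable over powers of 2. Hence a.s., for all large $n$ and all $i\le n$,
we have $\Lambda_i^n\le n+1$, and therefore
\begin{equation}\label{e:two}
\Lambda_i^n\le\max(L_i^n,\vec L_i^n).
\end{equation}
Here $\vec L_i^n$ is defined like $L_i^n$, with $W_{i+d}^\ell$ in place of
$W_{i-d}^\ell$.

For each $n$, $\vec L_0^n$ has the same distribution as $L^n$. To see this, fix
a word $w$, and let $\pi_n$ be the probability that $w$ starts at none of $n$
given consecutive positions. The probability that $w$ starts at $0$ but at none
of $1,\ldots,n$ is $\pi_n-\pi_{n+1}$. The same is true with $-n,\ldots,-1$ in
place of $1,\ldots,n$. Summing over $w\in A^m$ gives
$\Pr\{\vec L_0^n\le m\}=\Pr\{L^n\le m\}$ for $1\le m\le n$.

So Lemma~\ref{l:key} holds for $\vec L_0^n$ too. Inequality (\ref{e:interp})
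also holds for it, since only monotonicity in $n$ was used. Put
\[
\psi_n=(L^n/\log n-4B)^++(\vec L_0^n/\log n-4B)^+.
\]
Under (W$_1$) we get $E(\psi_n)\to0$, so $\bar\psi_{n,n}\to0$ in probability.
Under (S$_1$) we get $\psi_n\to0$ a.s.\ and $E\sup_n\psi_n<\infty$, so
$\bar\psi_{n,n}\to0$ a.s.\ by Lemma~\ref{l:avg}(a). By (\ref{e:two}), the
average in (\ref{e:G}) with $b=4B$ is eventually at most $\bar\psi_{n,n}$. This
proves both convergence statements.\hfill$\Box$

\section{Summary and Concluding Remarks}

We have identified the rates of strong mixing under which averaged match-lengths
estimate the entropy rate consistently.

\medskip\noindent{\em Methodology.}
Proposition~\ref{p:tail} bounds the probability of a long match using one mixing
coefficient per dyadic range of distances, together with the probability of a
short list of words. Lemma~\ref{l:Q} controls the latter with no assumption on
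individual word probabilities.

\medskip\noindent{\em Theory.}
Estimators of negative order, including those of \cite{GKB}, are universally
consistent, uniformly in the number of matches. No estimator of positive order
is universally consistent. For order $s>0$, the exact conditions on the mixing
rate are (S$_s$) for strong consistency and (W$_s$) for weak consistency.

\medskip\noindent{\em Examples.}
On renewal data, the standard estimators are strongly consistent whenever the
interarrival times have finite, nonzero variance, whereas (DC) requires an
exponential moment. If $\Pr\{Y=j\}$ is proportional to $j^{-3}$, they are not
even weakly consistent.

\medskip
Conditions (S$_s$) and (W$_s$) are exact as conditions on the mixing rate. They
are not necessary for each individual process, and we do not claim that (D$_s$)
is optimal. We have not treated rates of convergence, or the limiting case $s=0$
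of the geometric mean.

\end{document}
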